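# The Price of Euclidean Prototypes for Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest prototype classifiers (NPCs) with the Euclidean distance can be certified exactly against $\ell_1$-, $\ell_2$- and $\ell_\infty$-attacks. We study how many prototypes they need to be robust on $n$ labeled points at a $1/\sigma$ fraction of the optimal radius, when attacks are measured in an arbitrary norm. There is a sharp threshold at half the optimal radius. The worst-case number is $2^{n^{\Theta(1)}}$ for every fixed $\sigma<2$, and $2^{(\log n)^{1+\Theta(1/\sigma)}}$ for every fixed $\sigma\ge2$. With polynomially many prototypes the optimal loss is $\sigma=\Theta(\log\log n)$. The upper bounds hold for every norm and dimension. The lower bounds are unconditional and already hold for $\ell_\infty$. The quasi-polynomial lower bound applies to every classifier with convex cells, including decision trees with linear splits and ReLU networks.

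## 1. Introduction

For most classifiers it is intractable to compute the minimal adversarial perturbation. Nearest prototype classifiers are a notable exception. Saralajew et al. (2020) gave fast lower bounds when classifier and attacker use the same semi-norm, and Wang et al. (2019) obtained the exact value for Euclidean nearest neighbor classifiers. Voráček & Hein (2022) determined the complexity of certifying an $\ell_p$-NPC against $\ell_q$-attacks for $p,q\in\{1,2,\infty\}$. Only $p=2$ is tractable for all three threat models, because its cells are convex. They therefore used $\ell_2$-NPCs against non-Euclidean attacks and obtained strong multiple-norm guarantees on MNIST.

An exact certificate can only confirm the robustness that a classifier has. This raises the question of how much robustness is lost by using the Euclidean distance against another norm. The nearest neighbor rule in the attacker's norm reaches the optimal radius on $n$ points with $n$ prototypes. Can a moderate number of well-placed Euclidean prototypes do the same?

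Existing results do not decide this. The theory of nearest neighbor representations (Hajnal et al., 2022; DiCicco et al., 2025; Anthony, 2026) concerns finite domains without perturbations, where one prototype per point always suffices. Khoury & Hadfield-Menell (2018) bound the number of linear regions needed to separate two concentric spheres robustly, which is an infinite data set. For finite data, ReLU networks with polynomially many parameters reach the optimal $\ell_\infty$-radius (Yu et al., 2024), but this does not bound their number of convex cells.

The closest work concerns near neighbor search in $\ell_\infty^d$. Indyk (2001) obtained approximation $O(\log\log d)$ in polynomial space, and Andoni et al. (2008) proved that this is optimal for decision trees with sublinear query time. Their lower bound does not apply to an NPC, which may compare the input with every prototype. To our knowledge, no superpolynomial lower bound was known for our question.

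**Contributions:** we determine the three regimes in Table 1.

A) For every norm, $n^{\log n}$ Euclidean prototypes reach half the optimal radius, and $n^{1.01}$ prototypes lose a factor $O(\log\log n)$. This part adapts Indyk's separator argument.

B) Any fixed fraction above one half can require $2^{n^{\Omega(1)}}$ prototypes. On an explicit data set, smaller $\ell_2$-NPCs have robust accuracy at most $1/2+o(1)$.

C) No constant fraction of the optimal radius can be guaranteed with polynomially many prototypes, and the loss $\log\log n$ is optimal. This holds for all classifiers with convex cells, which are the models that can be certified by solving one convex program per cell (Yang et al., 2020).

## 2. Robust NPCs with the Euclidean Distance

Logarithms are to base two. A data set consists of distinct points $z_1,\dots,z_n\in\mathbb R^d$ with labels $y_1,\dots,y_n$, not all equal. The threat model is a norm $\|\cdot\|$ with closed balls $B(z,\epsilon)$.

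**Definition 2.1.** An **$\ell_2$-NPC** consists of labeled prototypes $w_1,\dots,w_m\in\mathbb R^{d+1}$. An input $x\in\mathbb R^d$ is identified with $(x,0)$. The NPC is **robust at $z_i$ with radius $\epsilon$** if, for every $x\in B(z_i,\epsilon)$, all prototypes nearest to $x$ in the Euclidean distance have label $y_i$.

The constant extra coordinate is a bias term. Prototypes in $\mathbb R^d$ are a special case, so our lower bounds also apply to them. For $w_a=(g_a,t_a)$, the nearest prototypes are the maximizers of the affine functions

$$f_a(x)=\langle g_a,x\rangle-\tfrac12\big(\|g_a\|_2^2+t_a^2\big).$$

Conversely, any $m$ affine functions have this form after subtracting a large common constant. We thus identify $\ell_2$-NPCs with labeled families of affine functions. This is the standard description of power diagrams (Aurenhammer, 1987).

**Definition 2.2.** Let

$$\epsilon^*(z_i)=\tfrac12\min_{j:\,y_j\ne y_i}\|z_i-z_j\|,\qquad \epsilon^*=\min_i\epsilon^*(z_i).$$

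We call $\epsilon^*$ the **optimal radius**. For $\sigma\ge1$, let $M(n,\sigma)$ be the least $m$ with the following property. For every dimension, norm, data set of at most $n$ points and radius $\epsilon<\epsilon^*/\sigma$, some $\ell_2$-NPC with at most $m$ prototypes is robust at all data points with radius $\epsilon$.

No classifier is robust at all points with radius $\epsilon^*$, since two balls of different classes then meet. The nearest neighbor rule in the norm $\|\cdot\|$ is robust at $z_i$ with every radius below $\epsilon^*(z_i)$. Thus $\sigma$ measures the loss relative to the best classifier of any kind.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that for all $n\ge2$:*

*(i) if $1\le\sigma<2$, then*

$$c\left(\frac{(2-\sigma)^2\,n}{\log n}\right)^{1/24}\le\log M(n,\sigma)\le n;$$

*(ii) if $\sigma\ge2$, then*

$$c\,(\log n)^{1+\frac1{2\sigma}}\le\log M(n,\sigma)\le(\log n)^{1+\frac1{\lfloor\sigma/2\rfloor}}.$$

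*Moreover, for every fixed $\rho>1$,*

$$\inf\{\sigma\ge1: M(n,\sigma)\le n^\rho\}=\Theta(\log\log n).$$

*The lower bounds already hold for two classes and $\ell_\infty$-attacks restricted to $[0,1]^d$.*

| Loss $\sigma$ in the radius | Prototypes in the worst case |
|---|---|
| fixed, $1\le\sigma<2$ | $2^{n^{\Theta(1)}}$ |
| fixed, $\sigma\ge2$ | $2^{(\log n)^{1+\Theta(1/\sigma)}}$ |
| $\Omega(\log\log n)$ | $n^{\Theta(1)}$ |

*Table 1. The number $M(n,\sigma)$ of Euclidean prototypes.*

The theorem combines three results, each of which gives additional information. The first shows that the upper bounds hold with an individual radius for every point.

**Theorem 2.4.** *Fix any norm, a data set of $n$ points, $\sigma\ge1$, and radii $0<\epsilon_i<\epsilon^*(z_i)/\sigma$. Some $\ell_2$-NPC with at most $2^{n-1}$ prototypes is robust at every $z_i$ with radius $\epsilon_i$. If $\sigma\ge2$, then $n^\rho$ prototypes suffice, where $\rho=(\log n)^{1/\lfloor\sigma/2\rfloor}$.*

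Taking as unit ball the convex hull of given $\ell_1$-, $\ell_2$- and $\ell_\infty$-balls yields a multiple-norm guarantee.

## 3. The Threshold at Half the Optimal Radius

Consider $N\times N$ images with entries in $[-2,2]$, where $N\ge2$. The image $z_i^+$ equals $2$ in row $i$ and $0$ elsewhere. The image $z_j^-$ equals $-2$ in column $j$ and $0$ elsewhere. The task is thus to distinguish a white row from a black column on a gray background. For $\ell_\infty$-attacks we have $\epsilon^*=2$.

At every radius below $1$, the functions $x_{i1}-1$ with label $+$ and the zero function with label $-$ are robust on all $2N$ images. Above radius $1$ the situation changes completely.

**Theorem 3.1.** *Let $0<\eta\le1$. Suppose that an $\ell_2$-NPC with $m\ge2$ prototypes is robust with $\ell_\infty$-radius $1+\eta$ at $N_+$ of the images $z_i^+$ and $N_-$ of the images $z_j^-$. Then*

$$\min\{N_+,N_-\}\le C\,\eta^{-2}(\log m)^{24}\log N$$

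*for an absolute constant $C$. This also holds if attacks are restricted to $[-2,2]^{N\times N}$.*

For fixed $\eta$ and $m\le2^{N^{1/25}}$, the robust accuracy is therefore at most $1/2+o(1)$. A constant classifier achieves $1/2$.

The proof starts from an image in which many rows can still become white and many columns can still become black. In each round we give up a few rows and columns, and ensure that a constant fraction of the remaining prototypes can be ignored. After $O(\log m)$ rounds one prototype is nearest for both outcomes.

The difficulty is that the differences between prototypes can have arbitrary scales, so that cells can be arbitrarily thin. We handle this by spending the extra radius $\eta$ on Gaussian noise and projecting out the few directions in which the conditioned noise concentrates.

## 4. A Lower Bound for All Classifiers with Convex Cells

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $\sigma\ge1$ there are a two-class data set of at most $n$ points in $[0,1]^d$, with $d\le n$, and an $\ell_\infty$-radius $\epsilon<\epsilon^*/\sigma$ for which the following holds. If $[0,1]^d$ is the union of $m$ convex sets, none of which meets balls $B(z_i,\epsilon)$ of both classes, then*

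$$\log m\ge c\,(\log n)^{1+\frac1{2\sigma}}.$$

The sets may overlap, depend on the data and have arbitrarily complicated boundaries. The bound applies to the prototypes of an $\ell_2$-NPC and to the leaves of a decision tree with linear splits, whatever its depth. Up to a factor two, it also applies to the convex linear regions of a ReLU network, since the decision threshold splits each region into two convex sets. Robust networks can thus have few parameters, but on these data they must have superpolynomially many regions whenever $\sigma=o(\log\log n)$.

The proof constructs test inputs from random strings. We place the data so that every convex set containing many test inputs contains averages close to both classes. A data point stores only a small fraction of the information that specifies such an average, which keeps the data set small.

## 5. Conclusion

Euclidean prototypes can defend against every norm, in any dimension, at a loss of $\Theta(\log\log n)$ with polynomial size. A constant loss costs quasi-polynomial size, and a loss below two costs $2^{n^{\Omega(1)}}$.

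These are worst-case statements about robustness on given data, and they do not address generalization. The prototypes in Theorem 2.4 may lie far from the data. The power of $n$ in Theorem 2.3(i) and the constant in the exponent $\Theta(1/\sigma)$ remain open. So do the rates for a fixed threat model $\ell_q$ with $q\notin\{2,\infty\}$, and for $\ell_1$-NPCs against $\ell_\infty$-attacks, the other tractable case of Voráček & Hein (2022).

---

# Appendix

Appendix A derives the main theorem from the other three, which are proved in Appendices B to D. Auxiliary notation is local to each appendix.

## A. Proof of Theorem 2.3

The upper bounds follow from Theorem 2.4.

For the lower bound in (i), apply Theorem 3.1 with $N=N_+=N_-=\lfloor n/2\rfloor$ and $\eta=(2-\sigma)/4$. This is allowed because $1+\eta<2/\sigma$. The cases $n<4$ follow from $M(n,\sigma)\ge2$. Translation and scaling move the data to the unit box.

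The closed cells of a robust $\ell_2$-NPC are convex, and none meets balls of both classes. Theorem 4.1 therefore gives the lower bound in (ii), in fact for every $\sigma\ge1$.

We may assume $c\le1$. Then $M(n,\sigma)\le n^\rho$ implies $\sigma\ge\log\log n/(2\log(\rho/c))$. Conversely, for $n>2$ the value $\sigma=2\lceil\log\log n/\log\rho\rceil$ suffices by (ii). ∎

## B. Proof of Theorem 2.4

For a family $\mathcal F$ of labeled balls, let $m(\mathcal F)$ be the least number of labeled affine functions such that, on every ball, all maximizers have the label of that ball.

**Lemma B.1.** *Let $\varphi$ be affine, and let $\mathcal F_\pm$ consist of the balls that meet $\{\pm\varphi\ge0\}$. If both families are non-empty, then $m(\mathcal F)\le m(\mathcal F_+)+m(\mathcal F_-)$.*

*Proof.* Add $\lambda\varphi$ to the functions for $\mathcal F_+$, subtract it from those for $\mathcal F_-$, and take the union. Every maximizer of the union is a maximizer within its own part, so it has the correct label on the balls in $\mathcal F_+\cap\mathcal F_-$.

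On a ball that belongs only to $\mathcal F_+$, the function $\varphi$ has a positive minimum. For large $\lambda$, all maximizers on that ball come from the first part and have the correct label. The other case is symmetric. ∎

*Proof of Theorem 2.4.* We use induction on the size $s$ of a subfamily $\mathcal F$ of the balls $B(z_i,\epsilon_i)$. If $\mathcal F$ has only one label, then $m(\mathcal F)=1$.

Otherwise it contains two balls with different labels. They are disjoint, so a hyperplane separates them strictly. Both families in Lemma B.1 then have at most $s-1$ members, which gives $m(\mathcal F)\le2^{s-1}$.

Now let $k=\lfloor\sigma/2\rfloor\ge1$. We prove $m(\mathcal F)\le s^\rho$ using the separator argument of Indyk (2001). Rescale so that the largest radius in $\mathcal F$ is $\epsilon_i=1$, and choose a center $z_j$ in $\mathcal F$ with another label. Since $\|z_i-z_j\|>4k$, some linear functional $\psi$ of dual norm one satisfies $|\psi(z_i)-\psi(z_j)|>4k$.

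Let $\mu$ be a median of $\psi$ on the $s$ centers. After changing the sign of $\psi$ and $\mu$ if necessary, some center has $\psi(z)>\mu+2k$. Let $p_t$ be the fraction of centers with $\psi(z)>\mu+2t$. Then $p_0\le1/2$ and $p_k\ge1/n$. Some $t\in\{0,\dots,k-1\}$ satisfies $p_t^\rho\le p_{t+1}$, since otherwise

$$p_k<2^{-\rho^k}=1/n.$$

Put $\varphi=\psi-(\mu+2t+1+\delta)$. For sufficiently small $\delta>0$ we have $|\mathcal F_+|\le p_ts$ and $|\mathcal F_-|\le(1-p_{t+1})s$. Both families are non-empty and smaller than $\mathcal F$. As $\rho\ge1$,

$$m(\mathcal F)\le s^\rho\big(p_t^\rho+(1-p_{t+1})^\rho\big)\le s^\rho.\qquad\blacksquare$$

## C. Proof of Theorem 3.1

The data set is a bipartite, real-valued version of the sink function (Chattopadhyay et al., 2019). White & Zhang (2026, Lemma 13) use a related point set for a lower bound on coordinate selection.

Let $f_1,\dots,f_m$ be the affine functions of the NPC, with gradients $g_a\in\mathbb R^{N\times N}$. Call a row or column *good* if the NPC is robust at the corresponding image. We use robustness only through the following consequence.

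**(R)** Let $X\in[-1,1]^{N\times N}$ and $\|x-X\|_\infty\le\eta$. If a good row of $X$ is identically $1$, all maximizers at $x$ have label $+$. If a good column is identically $-1$, all have label $-$.

Indeed, $X$ is within distance $1$ of the corresponding image, and $x\in[-2,2]^{N\times N}$. Set

$$L=\lceil\log m\rceil+4,\quad T=16L,\quad D=LT+1,\quad h=(2D+2)L,\quad k=2hT+1,$$

$$\tau_0=\frac{\eta}{6\sqrt{\log N}},\qquad\theta=\frac{\tau_0}{192\,Tk^2},\qquad H=\frac{D+1}{\theta^2}.$$

Then $2kH=O(\eta^{-2}(\log m)^{24}\log N)$. We assume $N_+,N_-\ge2kH$ and derive a contradiction.

### C.1. Choosing a block

For a matrix position $e$, let $\mathbf e$ be the corresponding unit vector. Call a subspace $U$ *admissible* if it is the orthogonal complement of at most $D$ differences $g_a-g_b$. There are at most $m^{2D}$ such subspaces. Write $P_U$ for the orthogonal projection onto $U$.

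A position $e$ is *heavy* for a triple $(U,a,b)$, with $U$ admissible, if

$$\|\mathbf e-P_U\mathbf e\|_2>\theta\quad\text{or}\quad|\langle P_U(g_a-g_b),\mathbf e\rangle|>\theta\,\|P_U(g_a-g_b)\|_2.$$

Since $\sum_e\|\mathbf e-P_U\mathbf e\|_2^2=\operatorname{codim}U\le D$, each triple has at most $H$ heavy positions.

**Lemma C.1.** *There are sets $A$ of $k$ good rows and $B$ of $k$ good columns such that, for every triple, the heavy positions in $A\times B$ occupy at most $h$ rows and at most $h$ columns.*

*Proof.* Choose $A$ and $B$ uniformly at random. For a fixed triple, the probability that $A$ contains $h$ rows with a heavy position is at most $(Hk/N_+)^h\le2^{-h}$. The same holds for $B$. The total failure probability is at most $2m^{2D+2}2^{-h}<1$. ∎

### C.2. States

A *state* consists of:

- a block $A'\times B'\subseteq A\times B$, whose rows, columns and positions are called *live*;
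- a matrix $Y$ and an admissible subspace $U$;
- an isotropic Gaussian measure $\gamma$ with standard deviation $\tau$ on a translate of $U$;
- a compact convex subset $\Xi$ of that translate, with $\gamma(\Xi)>0$;
- a non-empty set $\mathcal C\subseteq\{1,\dots,m\}$ of candidates.

Put $V_e=\{v\in U:\|v-\mathbf e\|_2\le\theta\}$. The inputs still available in this state are

$$\Omega=\Big\{Y+\xi+\sum_{e\text{ live}}u_ev_e:\ \xi\in\Xi,\ u_e\in[-1,1],\ v_e\in V_e\Big\}.\tag{1}$$

We maintain two invariants.

**(I1)** $P_U\mathbf e\in V_e$ for every live $e$.

**(I2)** At every $x\in\Omega$, some candidate maximizes $f_a(x)$ among all $m$ functions.

Initially all of $A\times B$ is live, $U$ is the whole space and every index is a candidate. The matrix $Y$ equals $1$ on $A\times B^c$, equals $-1$ on $A^c\times B$, and is zero elsewhere. We take $\gamma=\mathcal N(0,\tau_0^2I)$ and $\Xi=[-\eta/2,\eta/2]^{N\times N}$. The Gaussian tail bound gives

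$$\gamma(\Xi)\ge1-2N^2e^{-4.5\log N}\ge\tfrac12.$$

To *retire* rows $I\subseteq A'$ and columns $J\subseteq B'$, choose any values $u_e\in[-1,1]$ on $I\times J$, and set

$$u_e=-1\ \text{ on }I\times(B'\setminus J),\qquad u_e=1\ \text{ on }(A'\setminus I)\times J.$$

Add $u_eP_U\mathbf e$ to $Y$ for all these positions, and remove $I$ and $J$ from the live block. By (I1), this can only shrink $\Omega$.

While $|\mathcal C|>1$, we perform rounds consisting of the two steps below, up to a maximum of $T$ rounds. The first step does not decrease $\gamma(\Xi)$ and preserves $\tau$. The second multiplies $\gamma(\Xi)$ by at least $2^{-L}$ and multiplies $\tau$ by $1-1/(2T)$. In particular, $\tau\ge\tau_0/2$ throughout.

### C.3. First step: removing concentrated directions

Write $|g|=\|P_Ug\|_2$ and $\nu=\gamma(\cdot\mid\Xi)$. We arrange that

$$\nu\big(\langle g_b-g_c,\xi\rangle\in Q\big)\le\tfrac12\tag{2}$$

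whenever $|g_b-g_c|>0$ and $Q$ is an interval of length $\tau|g_b-g_c|/2$.

Suppose that (2) fails. Under $\gamma$, the event in (2) has probability at most $1/(2\sqrt{2\pi})<1/4$. Conditioning $\gamma$ on this event therefore more than doubles the mass of $\Xi$. By averaging, there is a $t\in Q$ such that conditioning on the hyperplane $\langle g_b-g_c,\xi\rangle=t$ at least doubles that mass.

Replace $\gamma$ by this conditional Gaussian, intersect $\Xi$ with the hyperplane, and replace $U$ by $U\cap(g_b-g_c)^\perp$. The standard deviation is unchanged. Repeat until (2) holds.

After $r$ such replacements, counted over all rounds, we have $1\ge\gamma(\Xi)\ge2^{r-1-LT}$. Hence $r\le D$. The repetition therefore terminates, and the resulting subspace $U'$ is admissible.

By Lemma C.1, at most $h$ rows contain a live position with $\|\mathbf e-P_{U'}\mathbf e\|_2>\theta$. We first retire these rows, using the subspace from the beginning of the round, and then adopt $U'$ with its Gaussian and convex set. This preserves (I1). It also shrinks $\Omega$, so (I2) is preserved.

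The set $\Omega$ lies in a translate of the new $U$. If two candidates satisfy $|g_b-g_c|=0$, then $f_b-f_c$ is constant on $\Omega$, and we can delete one of them while preserving (I2). We do this until all remaining distances are positive. If one candidate remains, we stop.

### C.4. Second step: eliminating candidates

Let $s=|\mathcal C|\ge2$. Choose $o\in\mathcal C$ and the smallest possible $\Delta$, over all choices of $o$, such that more than $s/2$ candidates satisfy $|g_c-g_o|\le\Delta$. Then $\Delta>0$. Subtract $f_o$ from all $m$ functions. This preserves maximizers and differences of gradients, and gives $g_o=0$.

Call an ordered pair of distinct candidates $(b,c)$ *far* if

$$|g_b-g_c|\ge\tfrac13\max\{|g_b|,|g_c|\}.$$

Every $b$ has at least $s/2$ far partners:

- If $|g_b|>2\Delta$, take the candidates with $|g_c|\le\Delta$.
- If $|g_b|\le2\Delta$, take those with $|g_b-g_c|\ge\Delta$. There are at least $s/2$ by the minimality of $\Delta$. They satisfy $|g_b|\le2|g_b-g_c|$ and $|g_c|\le3|g_b-g_c|$.

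Write $p_{b,e}=\langle P_Ug_b,\mathbf e\rangle$ and define the affine scores

$$S_b(\xi)=f_b(Y+\xi)+\sum_{e\text{ live}}|p_{b,e}|-3k^2\theta|g_b|.$$

For $v_e\in V_e$ we have $|\langle g_b,v_e\rangle-p_{b,e}|\le\theta|g_b|$. Every $x$ represented as in (1) thus satisfies

$$f_b(x)\le S_b(\xi)+4k^2\theta|g_b|.\tag{3}$$

If moreover $u_e=\operatorname{sign}p_{b,e}$ at every live position that is heavy for $(U,b,o)$, then

$$f_b(x)\ge S_b(\xi).\tag{4}$$

This holds because $u_ep_{b,e}\ge|p_{b,e}|-2\theta|g_b|$ at every other live position.

Say that $b$ is *beaten* at $\xi$ if

$$S_b(\xi)<\max_{a\in\mathcal C}S_a(\xi)-\frac\tau{12}|g_b|.$$

If neither member of a far pair is beaten, then $|S_b(\xi)-S_c(\xi)|\le\tau|g_b-g_c|/4$. By (2), this has probability at most $1/2$. The probabilities $\pi_b=\nu(b\text{ is beaten})$ therefore satisfy $\pi_b+\pi_c\ge1/2$ for every far pair. Summing over at least $s^2/2$ ordered pairs gives

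$$2s\sum_{b\in\mathcal C}\pi_b\ge\frac{s^2}4.$$

The expected fraction of beaten candidates is thus at least $1/8$. With probability at least $1/16$, this fraction is at least $1/16$. Splitting this event according to the maximal score, we find $a\in\mathcal C$ such that the compact convex set

$$Z=\{\xi\in\Xi:S_a(\xi)\ge S_b(\xi)\text{ for all }b\in\mathcal C\}$$

has $\nu(Z)\ge1/(16m)\ge2^{-L}$ and contains a point $\xi^*$ at which at least $s/16$ candidates are beaten.

Let $\lambda=1/(2T)$. Replace $\Xi$ by $(1-\lambda)Z+\lambda\xi^*$, which is contained in $Z$. Replace $\gamma$ by its image under the same homothety. This changes $\tau$ and $\gamma(\Xi)$ as stated in Section C.2. For every $b$ beaten at $\xi^*$ and every $\xi$ in the new set,

$$S_a(\xi)-S_b(\xi)\ge\frac{\lambda\tau}{12}|g_b|\ge\frac{\tau_0}{48T}|g_b|=4k^2\theta|g_b|.\tag{5}$$

Now retire the at most $h$ rows and $h$ columns of the live positions that are heavy for $(U,a,o)$. On their intersection choose $u_e=\operatorname{sign}p_{a,e}$. Every point of the new $\Omega$ has a representation (1) in the previous state to which (3), (5), and (4) for the index $a$ apply.

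Consequently, $f_a\ge f_b$ on the new $\Omega$ for every $b$ beaten at $\xi^*$. We delete these candidates. Since $a$ is retained, both invariants are preserved.

### C.5. The contradiction

Each completed round multiplies $|\mathcal C|$ by at most $15/16$. Since $(15/16)^Tm<1$, the process reaches a single candidate $a$ within $T$ rounds. At most $2hT<k$ rows, and at most as many columns, have been retired. Thus a live row $i$ and a live column $j$ remain.

Fix $\xi\in\Xi$ and consider the two points

$$x^\pm=Y+\xi\pm\sum_{e\text{ live}}P_U\mathbf e\ \in\Omega.$$

Let $X^\pm$ agree with the initial matrix $Y$ outside $A\times B$, have the chosen values $u_e$ at the retired positions, and equal $\pm1$ at the live positions. Each position in $A\times B$ contributes an error of Euclidean norm at most $\theta$. Hence

$$\|x^\pm-X^\pm\|_\infty\le\eta/2+k^2\theta\le\eta.$$

By the retirement rule, row $i$ of $X^+$ is identically $1$ and column $j$ of $X^-$ is identically $-1$. By (I2), $a$ is a maximizer at both $x^+$ and $x^-$. Property (R) now assigns both labels to $a$, a contradiction. ∎

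## D. Proof of Theorem 4.1

The construction uses levels of doubly exponentially decreasing probability, as in Andoni et al. (2008). It combines them with the random tournaments of Erdős (1963) and the sunflower argument of Erdős & Rado (1960).

### D.1. The data set

Fix integers $G\ge1$, $\rho\ge2$ and $K\ge\rho^G$. Put

$$W=16K^2,\qquad L_t=16K\rho^{t-1}\quad(1\le t\le G).$$

Then $L_1=W/K$ and $L_1+\dots+L_G\le2W/\rho$.

Take disjoint ordered sets $V_+$ and $V_-$, each with $r=8^K$ vertices. For every pair of vertices on opposite sides, let exactly one *beat* the other. We require that, for any set of at most $K$ vertices on one side, some vertex on the other side beats them all. Such a choice exists, since a random one fails with probability at most

$$2r^K(1-2^{-K})^r\le2^{1+3K^2}e^{-4^K}<1.$$

A *word* has $G$ letters, where the $t$-th letter is a string of $L_t$ bits. An *assignment* $\alpha$ gives a word $\alpha_v$ to each vertex. A *partial assignment* $\pi$ gives each vertex a possibly empty prefix $\pi_v$, consisting of whole letters. Its *cost* is its total number of bits.

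Coordinates are pairs $(v,\beta)$ of a vertex and a word. Define

$$x_\pi(v,\beta)=2\operatorname{lcp}(\pi_v,\beta),$$

where $\operatorname{lcp}$ is the number of letters in the longest common prefix. The points $x_\alpha$ are our test inputs.

A *pattern of class $y\in\{+,-\}$* is a pair $(j,\pi)$ such that:

- $j\in V_y$ and $\pi_j$ is a complete word;
- $\pi_v$ is empty for every $v$ that beats $j$;
- the prefixes $\pi_v$ with $v\ne j$ have total cost at most $2W$.

Obtain $\hat\pi$ by deleting the last letter of every non-empty $\pi_v$ with $v\ne j$. The pattern defines the following data point with label $y$:

$$z_{j,\pi}(v,\beta)=\begin{cases}-1,&\text{if }v\text{ beats }j,\\ x_{\hat\pi}(v,\beta)+1,&\text{otherwise.}\end{cases}$$

Repeated points are kept once. All data points and test inputs lie in $[-1,2G+1]^d$.

**Lemma D.1.** *Every pattern satisfies $\|z_{j,\pi}-x_\pi\|_\infty\le1$. The optimal radius is at least $G+1$. Both the number of data points and the dimension are at most $2^{129K^2/\rho}$.*

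*Proof.* Each coordinate of $x_\pi-x_{\hat\pi}$ is $0$ or $2$, and $x_\pi(v,\beta)=0$ if $v$ beats $j$. This proves the first claim.

Let $(j,\pi)$ and $(j',\pi')$ have different classes, and assume that $j$ beats $j'$. At the coordinate $(j,\pi_j)$, their data points have values $2G+1$ and $-1$. This proves the second claim.

A data point is determined by $(j,\hat\pi)$. Deleting the last letter of a prefix divides its cost by at least $\rho$. Including the word at $j$, the cost of $\hat\pi$ is therefore at most $4W/\rho$. List its letters vertex by vertex, starting with $j$, and precede each letter by the name of its vertex. A name takes $3K+1\le L_1$ bits.

This encodes $(j,\hat\pi)$ by at most $8W/\rho=128K^2/\rho$ bits. There are at most $2^{129K^2/\rho}$ such strings. A coordinate is described by at most $L_1+2W/\rho$ bits, so the same bound holds for $d$. ∎

### D.2. A convex set that avoids one class contains few test inputs

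Set $\epsilon=1+1/(4G)$.

**Lemma D.2.** *If a convex set $Q$ misses all $\epsilon$-balls around the data points of class $y$, then $x_\alpha\in Q$ for at most a $2^{-K^2}$ fraction of the assignments.*

*Proof.* Let $\mathcal A=\{\alpha:x_\alpha\in Q\}$. We first show that each pattern predicts a further letter from a short list. We then iterate these predictions.

**Short lists.** Fix a pattern $(j,\pi)$ of class $y$. An *extension* is a pair $(v,\omega)$, where $\pi_v$ is incomplete and $\omega$ is a possible next letter. It is *true* for $\alpha$ if $\pi_v\omega$ is a prefix of $\alpha_v$. Every assignment extending $\pi$ has at most $2r$ true extensions. It has at least one, because some vertex beats $j$.

Choose a maximal family of assignments in $\mathcal A$ that extend $\pi$ and have pairwise disjoint sets of true extensions. At any coordinate, at most one member has $x_\alpha(v,\beta)\ne x_\pi(v,\beta)$, and the difference is at most $2G$.

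If the family had $8G^2$ members, the average of their test inputs would be within $1/(4G)$ of $x_\pi$. This average would lie in $Q$ and, by Lemma D.1, in $B(z_{j,\pi},\epsilon)$. Thus the family has fewer than $8G^2$ members.

Let $\Lambda(j,\pi)$ be an ordered list of their true extensions. By maximality, every $\alpha\in\mathcal A$ extending $\pi$ has a true entry in this list. The list has at most $16G^2r$ entries. Since $K\ge2^G$, we have

$$16G^2r+1\le R:=2^{7K}.$$

We fix such a list for every pattern of class $y$.

**Iterating the predictions.** For $\alpha\in\mathcal A$, maintain partial assignments $\pi^{\rm own}$ on $V_y$ and $\pi^{\rm opp}$ on $V_{-y}$, both initially empty. While both have cost below $W$, do the following.

1. Let $j$ be the first vertex of $V_y$ that beats every vertex used by $\pi^{\rm opp}$. It exists because $\pi^{\rm opp}$ has fewer than $K$ letters.
2. Form $\pi$ from $\pi^{\rm own}$, $\pi^{\rm opp}$ and the complete word $\alpha_j$.
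3. If $\Lambda(j,\pi)$ has a true entry at a vertex of $V_y$, append the first such entry to $\pi^{\rm own}$. Otherwise append the first true entry to $\pi^{\rm opp}$ and reset $\pi^{\rm own}$ to empty.

The vertex $j$ changes only at a reset, so $\pi^{\rm own}$ never uses $j$. Hence $(j,\pi)$ is always a pattern of class $y$ that $\alpha$ extends, and step 3 is well defined. There are at most $K$ additions to $\pi^{\rm opp}$ and at most $K$ consecutive additions to $\pi^{\rm own}$. The procedure therefore stops in one of two ways.

*Case 1: $\pi^{\rm opp}$ reaches cost at least $W$.* Record the list positions of the additions to $\pi^{\rm opp}$. There are at most $R^K$ records. A record together with all words on $V_y$ allows us to replay the procedure, since those words determine which entries at $V_y$ are true. It thus prescribes at least $W$ bits on $V_{-y}$. The fraction of all assignments that fall in this case is at most $R^K2^{-W}$.

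*Case 2: $\pi^{\rm own}$ reaches cost at least $W$.* Record the vertices of the letters in the final $\pi^{\rm opp}$, and the list positions of the letters in the final $\pi^{\rm own}$. There are at most $R^{2K}$ records. A record determines the final $j$ and the bit positions occupied by $\pi^{\rm opp}$. Given the values of those bits and the word $\alpha_j$, we can replay the construction of the final $\pi^{\rm own}$. This prescribes at least $W$ other bits. The fraction of all assignments that fall in this case is at most $R^{2K}2^{-W}$.

The total fraction is at most

$$2R^{2K}2^{-W}=2^{1-2K^2}\le2^{-K^2}.\qquad\blacksquare$$

### D.3. Choosing the parameters

Each set in the cover of Theorem 4.1 misses all balls of at least one class. By Lemma D.2, covering the test inputs requires $m\ge2^{K^2}$.

Given $n$ and $\sigma$, put $\lambda=(\log n)/129$. If $\lambda^{1/(2\sigma)}\ge2$, choose

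$$G=\lfloor\sigma+\tfrac12\rfloor,\qquad\rho=\lfloor\lambda^{1/(2\sigma)}\rfloor,\qquad K=\lfloor\sqrt{\rho\lambda}\rfloor.$$

Since $\rho\lambda\ge\rho^{2\sigma+1}\ge\rho^{2G}$, we have $K\ge\rho^G$. Since $129K^2/\rho\le\log n$, both the number of points and the dimension are at most $n$. Furthermore,

$$\sigma\epsilon<\Big(G+\frac12\Big)\Big(1+\frac1{4G}\Big)<G+1\le\epsilon^*.$$

After translating and scaling the box to $[0,1]^d$, we obtain

$$\log m\ge K^2\ge\frac{\rho\lambda}4\ge\frac18\,\lambda^{1+1/(2\sigma)}.$$

If instead $\lambda^{1/(2\sigma)}<2$, take $n$ points in $[0,1]$ with alternating labels and any sufficiently small radius. Each set in the cover contains at most one data point. Hence $\log m\ge\log n\ge\frac12\lambda^{1+1/(2\sigma)}$.

In both cases the theorem holds with $c=129^{-3/2}/8$. ∎
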